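\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\para}[1]{\smallskip\noindent{\bf #1}}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}

\begin{document}

\title{One Cut at a Time: \\ A Short, Self-Contained Convergence Proof for Aggregation in the Mirror Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Aggregation in the mirror space (AIMS), due to Yang, Du, Wibisono and Baker, trains a model over a network whose links change with time. Its convergence theorem rests on an imported estimate for products of doubly stochastic matrices. That estimate takes a chain of five lemmas, which follows the variance of a sorted vector across all of its cuts at once.

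We prove the theorem from first principles, with its stated hypotheses and constants. Measuring disagreement by the sum of pairwise distances reduces the matrix estimate to zero--one vectors. One edge across one cut then finishes the argument, and the exponent improves by a factor of eight. We also avoid an inequality for the mirror map that the original proof uses but that does not follow from its hypotheses. When that inequality holds, as it does for the power maps used in AIMS, the optimization step takes two displays and one of the three error terms disappears.
\end{abstract}

\section{Introduction}
In distributed machine learning, devices fit a common model to data that they keep to themselves. Gossip methods do this by alternating local gradient steps with averaging among neighbors. The AIMS method of Yang, Du, Wibisono and Baker~\cite{aims}, which extends~\cite{wpm}, performs both operations after applying a mirror map. Their main result, \cite[Theorem~1]{aims}, bounds its loss for every uniformly convex mirror function.

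The proof has a network part and an optimization part. The network part shows that the devices approach agreement at a rate polynomial in their number. This is the harder part, and~\cite{aims,wpm} obtain it by citing Nedi\'c, Olshevsky, Ozdaglar and Tsitsiklis~\cite{noot08}, who in turn use~\cite{noot09}. The optimization part is a mirror descent calculation.

Here both parts are proved in full, using only convexity and elementary inequalities. Our \textbf{main contributions} are these:
\begin{itemize}
\item We prove the network estimate by looking at a single edge across a single cut (Lemma~\ref{lem:mix}). This is the main simplification.
\item We deduce \cite[Theorem~1]{aims} as stated (Theorem~\ref{thm:main}), closing a gap in its proof for convexity degree $r>2$.
\item For the mirror maps unaffected by that gap, we give a still shorter deduction of a stronger bound (Proposition~\ref{prop:short}).
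\end{itemize}

Section~\ref{sec:problem} sets up the problem and explains the idea, and Section~\ref{sec:aims} recalls the algorithm. Section~\ref{sec:results} contains the results and their relation to earlier work. Section~\ref{sec:conclusion} concludes, and the Appendix completes the proofs.

\section{Problem Formulation and Motivation}
\label{sec:problem}
\subsection{Problem Formulation}
Each device $i\in V=\{1,\dots,m\}$ holds a loss $f_i:\RR^d\to\RR$. The goal is to minimize
\[
F(w)=\sum_{i=1}^m f_i(w).
\]
In round $t\ge0$, messages travel along the edges of an undirected graph $(V,E_t)$. Models are measured in an arbitrary norm $\|\cdot\|$ and gradients in its dual $\|\cdot\|_*$. In the Euclidean case the two coincide, which gives the notation of~\cite{aims}.

\subsection{Motivation}
Disagreement among numbers $u_1,\dots,u_m$ is usually measured by their variance. We use the unnormalized Gini mean difference
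\[
\Gamma(u)=\sum_{i<j}|u_i-u_j|.
\]
Unlike the variance, $\Gamma$ splits exactly over the level sets of $u$. To show that averaging contracts $\Gamma$, it is therefore enough to test indicator vectors of sets.

An indicator vector is easy to follow. Take $u=(1,1,0,0)$, so that $\Gamma(u)=4$. Nothing changes until a link joins $\{1,2\}$ to $\{3,4\}$, however long that takes. If devices $2$ and $3$ then average their values, the vector becomes $(1,\frac12,\frac12,0)$ and $\Gamma$ drops to $3$. Later rounds cannot raise it again. The proof of Lemma~\ref{lem:mix} is this example for a general set.

\section{The AIMS Framework}
\label{sec:aims}
Algorithm~1 of~\cite{aims} uses the following weights. Let $N_i(t)$ be the degree of $i$ in $(V,E_t)$. For $\{i,j\}\in E_t$, put $P(t)_{ij}=1/(1+\max\{N_i(t),N_j(t)\})$. The other off-diagonal entries are zero, and the diagonal makes each row sum to one. Thus $P(t)$ is symmetric and doubly stochastic, and
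\begin{equation}
\label{eq:diag}
P(t)_{ii}\ge \frac1{N_i(t)+1}\ge\frac1m .
\end{equation}
Given a mirror map $h$, a step size $\eta>0$ and arbitrary initial models $w_{i,0}$, device $i$ takes a subgradient $g_{i,t}\in\partial f_i(w_{i,t})$ and updates by
\begin{equation}
\label{eq:update}
h(w_{i,t+1})=\sum_{j}P(t)_{ij}\,h(w_{j,t})-\eta g_{i,t}.
\end{equation}
The loss is evaluated at the mirror mean $\bar w_t=h^{-1}\big(\frac1m\sum_i h(w_{i,t})\big)$.

\section{Analytical Results}
\label{sec:results}
\subsection{Assumptions}
The hypotheses are those of \cite[Theorem~1]{aims}.

\begin{definition}[Bregman Divergence and Uniform Convexity]
\label{def:uc}
For differentiable $\phi:\RR^d\to\RR$, write $D(a,b)=\phi(a)-\phi(b)-\langle\nabla\phi(b),a-b\rangle$. Given $\sigma>0$ and $r\ge2$, call $\phi$ $(\sigma,r)$-uniformly convex if $D(a,b)\ge\frac\sigma r\|a-b\|^r$ for all $a,b$.
\end{definition}

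\begin{assumption}[Mirror Map]
\label{ass:mirror}
We have $h=\nabla\phi$ for a $(\sigma,r)$-uniformly convex $\phi$.
\end{assumption}
Such an $h$ is a bijection, since $\phi-\langle z,\cdot\rangle$ is strictly convex and coercive for every $z$.

\begin{assumption}[Connectivity]
\label{ass:conn}
There are $\zeta>0$ and an integer $B\ge1$ with two properties. For $t\ge1$, the entries of $P(t)$ on the diagonal and on the edges of $E_t$ are at least $\zeta$. For $k\ge0$, the edges that appear during the \emph{block} of rounds $kB+1,\dots,(k+1)B$ form a connected graph on $V$.
\end{assumption}

\begin{assumption}[Bounded Gradient]
\label{ass:lip}
Each $f_i$ is convex and $G$-Lipschitz. In particular, $\|g_{i,t}\|_*\le G$.
\end{assumption}

Throughout, we write
\[
p=r-1,\qquad \vartheta=\Big(1-\frac{\zeta}{4m^2}\Big)^{-2},\qquad \kappa=\Big(1-\frac{\zeta}{4m^2}\Big)^{1/B},\qquad Z=\sum_j\|h(w_{j,0})\|_* .
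\]

\subsection{Proof under Uniform Convexity}
Let $\Phi(t,s)=P(t-1)\cdots P(s)$ for $0\le s\le t$, with $\Phi(t,t)=I$.

\begin{lemma}[Mixing]
\label{lem:mix}
Under Assumption~\ref{ass:conn}, $|\Phi(t,s)_{ij}-\frac1m|\le\kappa^{8(t-s)}$ for all $i,j$.
\end{lemma}
The proof is in Section~\ref{app:mix} of the Appendix.

Define $v_{i,t}$ by running~\eqref{eq:update} with the \emph{same} vectors $g_{i,t}$ from the common starting point $v_{i,0}=\bar w_0$.

\begin{lemma}[Consensus]
\label{lem:cons}
Under Assumptions~\ref{ass:mirror}--\ref{ass:lip}, for all $i$ and $t$,
\[
\|h(w_{i,t})-h(v_{i,t})\|_*\le\kappa^{8t}Z,\qquad
\|h(w_{i,t})-h(\bar w_t)\|_*\le\kappa^{8t}Z+\frac{m\eta G}{1-\kappa}.
\]
\end{lemma}
\begin{proof}
Iterating~\eqref{eq:update} gives
\[
h(w_{i,t})=\sum_j\Phi(t,0)_{ij}\,h(w_{j,0})-\eta\sum_{s=0}^{t-1}\sum_j\Phi(t,s+1)_{ij}\,g_{j,s}.
\]
Replacing the matrix entries by $\frac1m$ in the first sum gives $h(v_{i,t})$. Replacing them in both sums gives $h(\bar w_t)$. Subtract, apply Lemma~\ref{lem:mix}, and use $\sum_{n\ge0}\kappa^{8n}\le1/(1-\kappa)$.
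\end{proof}

\begin{theorem}[{Convergence Behavior; \cite[Theorem~1]{aims}}]
\label{thm:main}
Let Assumptions~\ref{ass:mirror}--\ref{ass:lip} hold, let $x^*$ minimize $F$, and put
\[
\rho_t=\sqrt[r-1]{\frac{\vartheta}{\sigma}\Big(\kappa^{t-1}Z+\frac{m\eta G}{1-\kappa}+2\eta G\Big)} .
\]
Then for every $T\ge1$, the AIMS iterates satisfy
\begin{equation}
\label{eq:main}
\min_{0\le t<T}F(\bar w_t)-F(x^*)\le\frac{2mG}{T}\sum_{t=0}^{T-1}\rho_t
+m\,\frac{r-1}{r}\sqrt[r-1]{\frac{\eta G^r}{\sigma}}+\frac{mD(x^*,\bar w_0)}{\eta T}.
\end{equation}
\end{theorem}

The proof is in Section~\ref{app:main} of the Appendix. We write $\bar\rho=\frac1T\sum_{t<T}\rho_t$. The only property of $\rho_t$ that we need follows from $\vartheta=\kappa^{-2B}\ge\kappa^{-2}$:
\begin{equation}
\label{eq:rho}
\sigma\rho_t^{\,p}\ge\kappa^{t-3}Z+\frac{m\eta G}{1-\kappa}+\eta G .
\end{equation}
We also use three standard facts, valid for all $a,b,x\in\RR^d$ and $\tau>0$:
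\begin{align}
\langle h(a)-h(b),b-x\rangle&=D(x,a)-D(x,b)-D(b,a),\label{eq:three}\\
G\|a-b\|&\le \frac{D(a,b)}{\tau}+\frac pr\,G\Big(\frac{\tau G}{\sigma}\Big)^{1/p},\label{eq:young}\\
\|a-b\|&\le c\,\Big(\frac{\|h(a)-h(b)\|_*}{\sigma}\Big)^{1/p}\quad\text{with }c=\frac43 .\label{eq:holder}
\end{align}
For~\eqref{eq:three}, expand the right side. For~\eqref{eq:young}, maximize $Gs-\sigma s^r/(r\tau)$ over $s\ge0$. For~\eqref{eq:holder}, note that
\[
\tfrac{2\sigma}{r}\|a-b\|^r\le D(a,b)+D(b,a)=\langle h(a)-h(b),a-b\rangle .
\]
This gives the constant $(r/2)^{1/p}$, which is at most $\frac43$ because $r/2\le2e^{r/4-1}\le e^{p/4}$.

\subsection{Comparison to Previous Work}
Table~\ref{tab:compare} sets the two proofs side by side.

\begin{table}[h]
\centering
\caption{Ingredients of the two proofs}
\label{tab:compare}
\begin{tabular}{|p{3.3cm}|p{7cm}|p{5.2cm}|}
\hline
Step & \cite{aims}, through \cite{noot08,noot09} & This paper\\
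\hline
Mixing & Variance identity; cut bound for $P^{\top}P$; sorting; joint accounting of $m-1$ crossing times; Poincar\'e-type inequality & Level sets; one edge across one cut\\
\hline
Bound for $n$ matrices & $\vartheta\kappa^{n-1}$ & $\kappa^{8n}$\\
\hline
Descent, if $c=1$ in~\eqref{eq:holder} & Three-point identity; weighted AM--GM; cancellation against a Bregman term & Three-point identity; no middle error term (Proposition~\ref{prop:short})\\
\hline
Descent, in general & Not covered with the stated constant & Theorem~\ref{thm:main}\\
\hline
\end{tabular}
\end{table}

\para{The network part.}
Lemma~\ref{lem:mix} replaces \cite[Corollary~1]{noot08} and the results behind it, \cite[Lemmas~1--5]{noot09}. The idea of waiting for the first edge across a cut comes from~\cite{noot09}. Level sets are a familiar tool for mixing bounds, notably in the work of Lov\'asz and Simonovits~\cite{ls} and of Morris and Peres~\cite{mp}, and the potential $|S|(m-|S|)$ is familiar from the voter model~\cite{af}. That doubly stochastic matrices do not increase $\Gamma$ is classical~\cite{mo}. Cao~\cite{cao} proved exponential decay of the Gini index for a mean-field averaging model with log-concave initial data. We know of no earlier use of $\Gamma$ to prove the estimate of~\cite{noot08}.

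\para{The optimization part.}
Recursion~\eqref{eq:update} is a form of the distributed dual averaging of Duchi, Agarwal and Wainwright~\cite{daw}, and Lemma~\ref{lem:cons} is the usual unrolling argument~\cite{no,daw,aims}. Facts~\eqref{eq:three} and~\eqref{eq:young} are the standard tools of mirror descent~\cite{bt,sst}. Summing the devices' Bregman divergences, as Claim~\ref{claim:regret} does, is common in distributed mirror descent; see~\cite{doan}. Proposition~\ref{prop:short} uses the one-step look-ahead of the ``be the leader'' argument~\cite{kv}. The recent simplified analysis in~\cite{qiu} concerns a different method, under a regularity condition on $\phi$ that is not assumed here.

\para{The gap.}
The last display in the proof of \cite[Theorem~1]{aims} uses~\eqref{eq:holder} with $c=1$. This is valid for $r=2$, but Definition~\ref{def:uc} does not imply it in general. For $\phi(x)=x^4/4$ on $\RR$,
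\[
D(a,b)=\tfrac1{12}(a-b)^4+\tfrac16(a-b)^2(a+2b)^2,
\]
so $\phi$ is $(\frac13,4)$-uniformly convex. At $a=1$ and $b=-1$, the choice $c=1$ would give $2\le\sqrt[3]{6}$, which is false. The sequence $v_{i,t}$ and the argument of Section~\ref{app:main} are needed only to reach the stated constants without that inequality.

\subsection{The Case $h(x)=x^p$}
The power function $\phi(x)=\frac1r\|x\|_2^r$ satisfies $\langle h(a)-h(b),a-b\rangle\ge2^{2-r}\|a-b\|_2^r$ for all $a,b$~\cite[Lemma~5]{dn}. Hence~\eqref{eq:holder} does hold with $c=1$ for the value $\sigma=2^{1-p}$ used in~\cite{aims}. Summing the one-dimensional inequality gives the same conclusion for coordinatewise signed powers in the $\ell_r$ norm. Whenever $c=1$, the next result gives~\eqref{eq:main} without its middle term.

\begin{proposition}
\label{prop:short}
In the setting of Theorem~\ref{thm:main}, let $c$ be any constant for which the inequality in~\eqref{eq:holder} holds for all $a,b$. Then
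\[
\frac1T\sum_{t=0}^{T-1}F(\bar w_t)-F(x^*)\le2c\,mG\bar\rho+\frac{mD(x^*,\bar w_0)}{\eta T}.
\]
\end{proposition}
\begin{proof}
Averaging~\eqref{eq:update} gives $h(\bar w_t)-h(\bar w_{t+1})=\frac\eta m\sum_ig_{i,t}$, a vector of dual norm at most $\eta G$. By Lemma~\ref{lem:cons}, \eqref{eq:rho} and~\eqref{eq:holder}, the model $w_{i,t}$ is within $c\rho_t$ of both $\bar w_t$ and $\bar w_{t+1}$. Therefore
\[
f_i(\bar w_t)-f_i(x^*)\le cG\rho_t+\langle g_{i,t},w_{i,t}-x^*\rangle\le2cG\rho_t+\langle g_{i,t},\bar w_{t+1}-x^*\rangle .
\]
Summing over $i$ and using~\eqref{eq:three} gives
\[
F(\bar w_t)-F(x^*)\le2c\,mG\rho_t+\frac m\eta\big(D(x^*,\bar w_t)-D(x^*,\bar w_{t+1})\big).
\]
Now average over $t$.
\end{proof}

The two lemmas and this proposition hold for any doubly stochastic weights that are supported on the edges and the diagonal and satisfy Assumption~\ref{ass:conn}. The proof of Theorem~\ref{thm:main} uses one further property of the AIMS weights, namely~\eqref{eq:diag}.

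\section{Conclusion}
\label{sec:conclusion}
The convergence theorem for AIMS has a short proof that relies on no outside result. Once disagreement is measured by $\Gamma$, the network estimate reduces to the effect of one edge on an indicator vector. The estimate is also sharper than the one it replaces, and the extra room yields the stated constants for every uniformly convex mirror function.

\begin{thebibliography}{99}
\bibitem{aims} R.~Yang, H.~Du, A.~Wibisono, and P.~Baker, ``Aggregation in the mirror space (AIMS): Fast, accurate distributed machine learning in military settings,'' arXiv:2210.16181, 2022.
\bibitem{wpm} H.~Du, R.~Yang, Y.~Chen, Q.~Xiang, A.~Wibisono, and W.~Huang, ``Achieving efficient distributed machine learning using a novel non-linear class of aggregation functions,'' arXiv:2201.12488, 2022.
\bibitem{noot08} A.~Nedi\'c, A.~Olshevsky, A.~Ozdaglar, and J.~N. Tsitsiklis, ``Distributed subgradient methods and quantization effects,'' in \emph{Proc. IEEE CDC}, 2008; arXiv:0803.1202.
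\bibitem{noot09} A.~Nedi\'c, A.~Olshevsky, A.~Ozdaglar, and J.~N. Tsitsiklis, ``On distributed averaging algorithms and quantization effects,'' \emph{IEEE Trans. Autom. Control}, vol.~54, 2009. Numbering as in arXiv:0711.4179.
\bibitem{ls} L.~Lov\'asz and M.~Simonovits, ``The mixing rate of Markov chains, an isoperimetric inequality, and computing the volume,'' in \emph{Proc. IEEE FOCS}, 1990.
\bibitem{mp} B.~Morris and Y.~Peres, ``Evolving sets, mixing and heat kernel bounds,'' \emph{Probab. Theory Related Fields}, vol.~133, 2005.
\bibitem{af} D.~Aldous and J.~A. Fill, \emph{Reversible Markov Chains and Random Walks on Graphs}, unfinished monograph, 2002.
\bibitem{mo} A.~W. Marshall and I.~Olkin, \emph{Inequalities: Theory of Majorization and Its Applications}. Academic Press, 1979.
\bibitem{cao} F.~Cao, ``Explicit decay rate for the Gini index in the repeated averaging model,'' arXiv:2108.07904, 2021.
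\bibitem{daw} J.~C. Duchi, A.~Agarwal, and M.~J. Wainwright, ``Dual averaging for distributed optimization: Convergence analysis and network scaling,'' \emph{IEEE Trans. Autom. Control}, vol.~57, 2012.
\bibitem{no} A.~Nedi\'c and A.~Ozdaglar, ``Distributed subgradient methods for multi-agent optimization,'' \emph{IEEE Trans. Autom. Control}, vol.~54, 2009.
\bibitem{bt} A.~Beck and M.~Teboulle, ``Mirror descent and nonlinear projected subgradient methods for convex optimization,'' \emph{Oper. Res. Lett.}, vol.~31, 2003.
\bibitem{sst} N.~Srebro, K.~Sridharan, and A.~Tewari, ``On the universality of online mirror descent,'' arXiv:1107.4080, 2011.
\bibitem{doan} T.~T. Doan, S.~Bose, D.~H. Nguyen, and C.~L. Beck, ``Convergence of the iterates in mirror descent methods,'' arXiv:1805.01526, 2018.
\bibitem{kv} A.~Kalai and S.~Vempala, ``Efficient algorithms for online decision problems,'' \emph{J. Comput. System Sci.}, vol.~71, 2005.
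\bibitem{qiu} J.~Qiu, Z.~Zeng, L.~Mei, and J.~Zhang, ``A new kernel regularity condition for distributed mirror descent: Broader coverage and simpler analysis,'' arXiv:2603.12838, 2026.
\bibitem{dn} N.~Doikov and Yu.~Nesterov, ``Minimizing uniformly convex functions by cubic regularization of Newton method,'' arXiv:1905.02671, version of May 2019.
\end{thebibliography}

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:mix}}
\label{app:mix}
\begin{proof}
The case $m=1$ is trivial, so let $m\ge2$. Some row then has two entries of size at least $\zeta$, so $\zeta\le\frac12$. Put $\lambda=1-2\zeta/m^2$.

\emph{Indicators suffice.} For $u\in[0,1]^m$ and $S_\theta=\{i:u_i>\theta\}$,
\[
u=\int_0^1\one_{S_\theta}\,d\theta,\qquad \Gamma(u)=\int_0^1\Gamma(\one_{S_\theta})\,d\theta .
\]
Convexity gives $\Gamma(Au)\le\int_0^1\Gamma(A\one_{S_\theta})\,d\theta$ for any matrix $A$. Hence a bound $\Gamma(Au)\le\mu\Gamma(u)$ holds on $[0,1]^m$ as soon as it holds for indicators.

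\emph{No round increases $\Gamma$.} Let $u=P(t)\one_S$. Its entries lie in $[0,1]$ and sum to $|S|$. Since $|u_i-u_j|\le u_i(1-u_j)+u_j(1-u_i)$,
\begin{equation}
\label{eq:drop}
\Gamma(u)\le\sum_{i\ne j}u_i(1-u_j)=|S|(m-|S|)-\sum_iu_i(1-u_i)=\Gamma(\one_S)-\sum_iu_i(1-u_i).
\end{equation}

\emph{Each block multiplies $\Gamma$ by at most $\lambda$.} Constant vectors are fixed, so start the block at $\one_S$ with $\emptyset\ne S\ne V$. This vector is unchanged until the first round $t$ that has an edge from some $i\in S$ to some $j\notin S$. By connectivity, the block contains such a round. For $u=P(t)\one_S$ we have $u_i\ge P(t)_{ii}\ge\zeta$ and $1-u_i\ge P(t)_{ij}\ge\zeta$. One of $u_i$ and $1-u_i$ is at least $\frac12$, so $u_i(1-u_i)\ge\zeta/2$. As $\Gamma(\one_S)\le m^2/4$, \eqref{eq:drop} gives $\Gamma(u)\le\lambda\Gamma(\one_S)$. The rest of the block does not increase $\Gamma$.

\emph{Conclusion.} The rounds $s,\dots,t-1$ contain $b\ge(t-s)/B-2$ complete blocks. The column $u=\Phi(t,s)e_j$ has mean $\frac1m$, and $\Gamma(e_j)=m-1$. Thus
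\[
\Big|u_i-\frac1m\Big|\le\frac{\Gamma(u)}m\le\Big(1-\frac1m\Big)\lambda^b\le\lambda^{b+2}\le\lambda^{(t-s)/B}\le\kappa^{8(t-s)}.
\]
Here we used $1-\frac1m\le1-\frac{4\zeta}{m^2}\le\lambda^2$ and Bernoulli's inequality $\lambda\le(1-\frac{\zeta}{4m^2})^8$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}
Put $\alpha=(\eta G/\sigma)^{1/p}$ and $R=mD(x^*,\bar w_0)/(\eta T)$. The right side of~\eqref{eq:main} is then $mG(2\bar\rho+\frac pr\alpha)+R$.

\begin{claim}
\label{claim:regret}
$\displaystyle\frac1T\sum_{t<T}\sum_i\langle g_{i,t},v_{i,t}-x^*\rangle\le mG\cdot\frac pr\,m^{1/p}\alpha+R$.
\end{claim}
\begin{proof}
We have $\eta g_{i,t}=\sum_jP(t)_{ij}\big(h(v_{j,t})-h(v_{i,t+1})\big)$. Apply~\eqref{eq:three} to each summand, and discard the terms $-D(v_{i,t+1},v_{j,t})$ with $j\ne i$. By~\eqref{eq:diag},
\[
\eta\langle g_{i,t},v_{i,t+1}-x^*\rangle\le\sum_jP(t)_{ij}D(x^*,v_{j,t})-D(x^*,v_{i,t+1})-\frac1mD(v_{i,t+1},v_{i,t}).
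\]
By~\eqref{eq:young} with $\tau=m\eta$,
\[
\eta\langle g_{i,t},v_{i,t}-v_{i,t+1}\rangle\le\frac1mD(v_{i,t+1},v_{i,t})+\eta G\cdot\frac pr\,m^{1/p}\alpha .
\]
Add the two bounds and sum over $i$ and $t$. The columns of $P(t)$ sum to one, so the divergences telescope to at most $mD(x^*,\bar w_0)$. Divide by $\eta T$.
\end{proof}

\begin{proof}[Main line of reasoning]
If $T(1-\kappa)\le p$, the initial point already satisfies the bound. Indeed, \eqref{eq:rho} and $p\le2^p$ give $\eta TG/\sigma\le(2\rho_t)^p$ for every $t$. So~\eqref{eq:young} with $\tau=\eta T$ yields
\[
F(\bar w_0)-F(x^*)\le mG\|x^*-\bar w_0\|\le R+2mG\bar\rho .
\]

Now let $T(1-\kappa)>p$. Put $q=\kappa^{1/p}$ and $\varepsilon_t=q^{8t}(Z/\sigma)^{1/p}$, and let $\bar\varepsilon=\frac1T\sum_{t<T}\varepsilon_t$. Lemma~\ref{lem:cons}, \eqref{eq:rho} and~\eqref{eq:holder} give $\|w_{i,t}-\bar w_t\|\le\frac43\rho_t$ and $\|w_{i,t}-v_{i,t}\|\le\frac43\varepsilon_t$. Hence
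\[
f_i(\bar w_t)-f_i(x^*)\le\tfrac43G\rho_t+\langle g_{i,t},w_{i,t}-x^*\rangle\le\tfrac43G(\rho_t+\varepsilon_t)+\langle g_{i,t},v_{i,t}-x^*\rangle ,
\]
and Claim~\ref{claim:regret} gives
\begin{equation}
\label{eq:almost}
\frac1T\sum_{t<T}F(\bar w_t)-F(x^*)\le mG\Big(\frac43\bar\rho+\frac43\bar\varepsilon+\frac pr\,m^{1/p}\alpha\Big)+R .
\end{equation}
It remains to bound the second and third terms in the parentheses.

For the second, $q^T\le e^{-T(1-\kappa)/p}<e^{-1}<\frac37$, and $1+q+\dots+q^6\ge7q^3$ by AM--GM. So
\[
\sum_{t<T}q^{8t}\le\frac1{1-q^7}\le\frac1{7q^3(1-q)}\le\frac{1-q^T}{4q^3(1-q)}=\frac14\sum_{t<T}q^{t-3}.
\]
Since $\rho_t\ge q^{t-3}(Z/\sigma)^{1/p}$ by~\eqref{eq:rho}, we get $\frac43\bar\varepsilon\le\frac13\bar\rho$.

For the third, $1-\kappa\le1-\kappa^B\le m^{-2}$, so~\eqref{eq:rho} gives $\bar\rho\ge m^{3/p}\alpha$. By AM--GM, $m^{1/p}\le1+\frac13m^{3/p}$. Hence $\frac pr\,m^{1/p}\alpha\le\frac pr\alpha+\frac13\bar\rho$.

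As $\frac43+\frac13+\frac13=2$, the right side of~\eqref{eq:almost} is at most $mG(2\bar\rho+\frac pr\alpha)+R$. The minimum over $t$ is at most the average, so~\eqref{eq:main} follows.
\end{proof}

\end{document}
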